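# Almost Global Stability for Grid-following Inverter Networks with Limiters and Separated Time Scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies large-signal stability of balanced networks of grid-following inverters tied to a stiff grid. We use the 13th-order inverter model of Jafarpour, Purba, Johnson, Dhople, and Bullo, with line dynamics and resistive loads, and add current and frequency limiters with anti-windup. We assume that the phase-locked loops (PLLs) are strongly overdamped, much slower than the circuit, and much faster than the power controllers, and that each frequency limit is below the PLL bandwidth. We prove that if a network short-circuit ratio exceeds 2, then for every power reference within rating, almost every trajectory converges to one stable equilibrium. An explicit correction is added to 2 when power is measured on the grid side of the filter capacitor. Network size, topology, and R/X ratios are arbitrary, and the constant 2 cannot be lowered. The result follows from a spectral-radius condition. Apart from its boundary case, this condition is also necessary for networks with uniform R/X ratio, no loads, small filter capacitors, and short-circuit ratio above 1.

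## I. Introduction

*Problem description and motivation.* A grid-following inverter injects a current synchronized to its terminal voltage. When many such inverters share a network, they move the voltages they are trying to follow. Jafarpour et al. [1] showed that a high-voltage power-flow solution can then be unstable. They proposed a small-signal test based on time-scale separation and asked how many inverters a network can safely host. They also observed that each power-flow solution corresponds to $2^n$ equilibria, because each of the $n$ PLLs can point along or against its voltage. Small-signal tests, including later decentralized ones [2], do not say whether the network returns to the intended equilibrium after a fault. That is the question studied here.

Almost global stability is known for networks of grid-forming oscillators with line dynamics [3]. On the grid-following side, it is known for an isolated PLL [4] and for one converter with an adaptive PLL that uses the grid parameters [5]. Zhang et al. [6] use bandwidth separation to estimate the region of attraction of one inverter with outer loops, and find that voltage instability is often the cause of failure. For networks, Qu et al. [7] obtain ellipsoidal regions of attraction by a small-gain argument, and Tang et al. [8] construct a local energy function. Both allow grid-forming units, but they hold the current references fixed and treat the lines as static. We know of no almost global theorem for a network of grid-following inverters with power controllers.

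*Contributions.* We work with the model of [1], completed by current and frequency limiters.

First, we prove almost global asymptotic stability of the full-order model on arbitrary lossy networks with heterogeneous inverters (Theorem 5). The hypotheses are the time-scale separation in Definition 4 and a condition $\rho(G)<1$, where the nonnegative matrix $G$ is built from circuit data and current limits. If the circuit is modeled statically, the required separation depends on the stability margin but not otherwise on network size or topology.

Second, we show that the condition is exact, except at equality, for networks with uniform R/X ratio, no loads, small capacitors, and short-circuit ratio above 1 (Theorem 7). We also show that the order of the time scales matters: a fast power controller can create a spurious stable state on an arbitrarily strong grid (Example 3).

Third, under the same tuning assumptions, we identify 2 as the sharp short-circuit ratio for almost global stability when power is measured at the filter inductor (Corollary 8). This is the value that engineering practice takes as the boundary of a very weak grid [9]. With that measurement and suitable current limits, the power-flow existence test of [10] becomes a certificate of almost global convergence (Corollary 9).

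The proofs use three classical tools: the matrix small-gain argument [11], the fluctuation lemma [12], and the weighted norms of the Lyapunov–Perron method. The main estimate is that a locked, current-limited inverter has large-signal gain at most its current limit divided by its lowest possible voltage, up to capacitor and time-scale corrections.

*Paper organization.* Sections II and III present the inverter and network models. Section IV contains the stability results, and Section V applies them to radial feeders. Standard facts (A1)–(A5) are stated in the Appendix.

*Notation.* We write $\mathrm j=\sqrt{-1}$ and $\langle a,b\rangle=\mathrm{Re}(a\bar b)$. The map $\mathrm{sat}_I$ is the nearest-point projection onto the centered disc, or interval, of radius $I$. We write $[a]$ for the diagonal matrix of a vector $a$, $\mathrm{Id}$ for the identity, and $\rho$ for the spectral radius. Moduli, products, and inequalities of vectors are entrywise, and so are moduli of matrices. For state vectors, $|\cdot|$ is the Euclidean norm. Balanced signals are complex numbers in the frame rotating at the grid frequency $\omega$, scaled so that complex power is $v\bar i$.

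## II. Model of Individual Inverter

Let $v$ be the terminal voltage, $i_l$ the inductor current, and $i_o$ the output current. All gains and time constants are positive and may differ between inverters. The PLL has angle $\delta$, filter state $\nu$, and integrator state $\chi$:

$$
\tau\dot\nu=\mathrm{Im}(ve^{-\mathrm j\delta})-\nu,\qquad u=\mathrm{sat}_\Omega(\nu+\chi),\qquad \dot\delta=\kappa u,\qquad T\dot\chi=u-\chi. \tag{1}
$$

The power controller has a constant reference $s\in\mathbb C$, filtered error $m$, and integrator state $\phi$:

$$
\tau_s\dot m=m^0-m,\qquad m^0=\bar s-\bar v\,i_m,\qquad c=\mathrm{sat}_I(\phi+hm),\qquad T_s\dot\phi=c-\phi. \tag{2}
$$

Its integral gain is $g=h/T_s$. The measured current $i_m$ is either $i_o$, as in [1], or $i_l$. The current reference is $c$ in the PLL frame and $i=ce^{\mathrm j\delta}$ in the global frame. The current controller and $LC$ filter obey

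$$
\begin{aligned}
\dot\gamma&=i-i_l+\mathrm j\dot\delta\gamma,\\
L_f\dot i_l&=k_p(i-i_l)+k_i\gamma-v+\mathrm j\dot\delta L_fi_l,\\
C_f\dot v&=i_l-i_o-\mathrm j\omega C_fv.
\end{aligned}\tag{3}
$$

Both PI controllers in (1) and (2) are written in the standard automatic-reset form of anti-windup [13]. When the limiters are inactive and $i_m=i_o$, this is the model of [1] in different coordinates. The set $\{|\chi|\le\Omega,\ |\phi|\le I\}$ is forward invariant whatever happens at the terminals.

## III. Model for Grid-tied Network of Inverters

### A. Network model and dimensionless transcription

The network is a connected graph with a grid bus at voltage $V_g>0$, $n$ inverter buses, and load buses with positive resistances $R_L$. Lines have positive resistances $R$ and inductances $L$. Split the rows of the incidence matrix into $B_0,B_I,B_L$ accordingly. The line currents satisfy

$$
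[L]\dot\xi=-\big([R]+\mathrm j\omega[L]+B_L^\top[R_L]B_L\big)\xi+B_I^\top v+B_0^\top V_g,\qquad i_o=B_I\xi. \tag{4}
$$

We call (1)–(4) the *full-order model*. Its state $x$ ranges over the set $\mathcal X$ on which $|\chi_k|\le\Omega_k$ and $|\phi_k|\le I_k$, with angles on the circle and all other variables unrestricted. The vector field is locally Lipschitz. Solutions exist for all positive times because $i$ and $\dot\delta$ are bounded.

With $z=(\gamma,i_l,v,\xi)$, the *circuit* (3)–(4) reads $\dot z=\mathcal Az+\mathcal Bi+f_0+\mathcal R(\dot\delta)z$, where $\mathcal R$ is linear in $\dot\delta$.

**Lemma 1.** *The matrix $\mathcal A$ is Hurwitz.*

*Proof.* We follow [1, Lemma 14]. Along $\dot z=\mathcal Az$, the function
$$\tfrac12\sum_k\big(k_i|\gamma|^2+L_f|i_l|^2+C_f|v|^2\big)_k+\tfrac12\sum_eL_e|\xi_e|^2$$
has derivative at most $-\sum_k(k_p|i_l|^2)_k-\sum_eR_e|\xi_e|^2$. If $i_l$ and $\xi$ vanish identically, then $B_I^\top v=0$. Connectivity gives $v=0$, and then $\gamma=0$. LaSalle's principle completes the proof. ∎

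For constant $i$ and $\dot\delta=0$, the circuit therefore has a unique steady state $z_0+\mathcal Si$, where $\mathcal{AS}=-\mathcal B$. In this state

$$
i_l=i,\qquad v=w+Zi,\qquad i_o=i-\mathrm j\omega[C_f]v. \tag{5}
$$

Here $w$ is the open-circuit voltage and $Z=(Y_{\rm red}+\mathrm j\omega[C_f])^{-1}$, with $Y_{\rm red}$ the Kron-reduced admittance matrix. Replacing the circuit by (5) gives the *phasor model*.

Define

$$
r=|Z|I,\qquad V^\pm=|w|\pm r,\qquad \mathrm{SCR}=\min_k\frac{|w_k|}{r_k}.
$$

For one inverter, SCR is the usual short-circuit ratio with the current limit taken as the rating. We assume $\mathrm{SCR}>1$ throughout. Then $V_k^-$ and $V_k^+$ are the extreme steady-state voltage magnitudes that the limited currents can produce at bus $k$. A reference is *admissible*, or within rating, if $|s_k|\le V_k^+I_k$ for all $k$.

Set $\beta_k=0$ if inverter $k$ measures $i_l$, and $\beta_k=\omega C_{f,k}V_k^+/I_k$ if it measures $i_o$. Our conditions involve

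$$
K=[V^-]^{-1}|Z|[I],\qquad G=K(\mathrm{Id}+4[\beta]). \tag{6}
$$

We now change units. At bus $k$ we use the voltage base $V_k^-$ and the current base $I_k$, and we measure angles from $\arg w_k$. The unit of time is $1/\kappa_0$, where $\kappa_0=\min_k\kappa_kV_k^-$ is the smallest worst-case PLL bandwidth. We keep the same symbols. Equations (1) and (2) retain their form, with

$$
I_k=1,\qquad \min_k\kappa_k=1,\qquad |Z|=K,\qquad w=\mathbf 1+K\mathbf 1,\qquad V^+=\mathbf 1+2K\mathbf 1.
$$

In steady state $i_m=i-\mathrm jbv$, where $b=\beta/V^+$. The circuit becomes

$$
\eta\dot z=\mathcal Az+\mathcal Bi+f_0+\eta\mathcal R(\dot\delta)z,\qquad \eta=\kappa_0/\omega, \tag{7}
$$

with matrices that do not depend on the gains in (1) and (2).

We write the quasi-static voltage as $\hat v=w+Zi=Ve^{\mathrm j\theta}$. Since $|i_k|\le1$,

$$
\mathrm{Re}\,\hat v_k\ge1,\qquad 1\le V_k\le V_k^+,\qquad |\theta_k|\le\arccos(1/V_k^+). \tag{8}
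$$

Note that $\arg$ is 1-Lipschitz on the half-plane $\{\mathrm{Re}\ge1\}$.

### B. Equilibrium points

**Lemma 2.** *At every equilibrium, $\delta=\theta+\pi\alpha$ for some $\alpha\in\{0,1\}^n$. The equilibria with $\alpha=0$, called aligned, correspond one-to-one to the solutions of*

$$
v=w+Zi,\qquad i=\mathrm{sat}_1(\bar s/\bar v+\mathrm jbv). \tag{9}
$$

*At least one aligned equilibrium exists.*

*Proof.* At an equilibrium $u=\chi=\nu=0$, so $\sin(\theta-\delta)=0$. If $\delta=\theta$, then $m=V(q-c)$ with $q=\bar s/V+\mathrm jbV$. The remaining condition is $\phi=c=\mathrm{sat}_1(c+hm)$. It says that $q-c$ lies in the normal cone of the unit disc at $c$, that is, $c=\mathrm{sat}_1(q)$. This is (9). By (8), Brouwer's theorem applies to (9) on $\{|i|\le\mathbf 1\}$. ∎

## IV. Stability Analysis of the Grid-tied Inverter-network Dynamics

An equilibrium is *almost globally asymptotically stable* if it is asymptotically stable relative to $\mathcal X$ and attracts every point of $\mathcal X$ outside a Lebesgue-null set. We write $\hat y=\mathrm{Im}(\hat ve^{-\mathrm j\delta})=V\sin(\theta-\delta)$.

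The following example shows that grid strength alone does not give this property.

**Example 3 (A stable anti-aligned state).** Take one inverter with $i_m=i_l$ and any short-circuit ratio. Let $c^*=-K/Z$ and $\bar s=-Kc^*/2$. There is an equilibrium with $\delta=\pi$, $\phi=c=c^*$, and $m=(w+K/2)c^*$.

Fix $g>2\,\mathrm{SCR}=2w/K$, and set $\eta=\tau=\tau_s=T_s=\varepsilon$ and $h=g\varepsilon$. As $\varepsilon\to0$, the fast part of the linearization is block triangular and Hurwitz. By (A5), the slow part is the linearization of

$$
\dot\delta=\hat y+\chi,\qquad \dot\psi=g\big(\tfrac K2\sin\psi+\hat y\big),\qquad T\dot\chi=\hat y,
$$

where $c=c^*e^{\mathrm j\psi}$ and $\hat y=-w\sin\delta-K\sin\psi$. The $(\delta,\psi)$ block has trace $w-gK/2<0$ and determinant $gwK/2>0$. Eliminating it leaves $T\dot\chi=-\chi$.

By (A4), the equilibrium is exponentially stable in the full-order model when $T$ is large and $\varepsilon$ is then small. The inverter stays at full current and delivers power opposite to its reference.

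### A. Almost global stability via time-scale separation

**Definition 4 (Singular perturbation parameter).** A *tuning* is a choice of $\kappa,\tau,T,\Omega,h,\tau_s,T_s$ for every inverter. In dimensionless units, set

$$
\epsilon=\max_k\Big\{\eta,\ \tau_k,\ \frac1{T_k},\ \frac{h_k}{T_{s,k}}+\frac{h_k}{\tau_{s,k}}\Big\},
$$

omitting $\eta$ for the phasor model. For $\Lambda\ge2$, the tuning is *$\Lambda$-regular* if, for all $k$,

$$
\kappa_k\le\Lambda,\qquad \tau_{s,k}\le\Lambda,\qquad 1/\Lambda\le\Omega_k\le1-1/\Lambda.
$$

Small $\epsilon$ orders the circuit, the PLLs, and the power controllers as in [1]. It also makes each PLL strongly overdamped, with a fast input filter. Regularity keeps the PLL bandwidths comparable, keeps the power filters from being much slower than the PLLs, and places each frequency limit below the corresponding bandwidth.

**Theorem 5 (Almost global stability).** *Suppose that $\mathrm{SCR}>1$ and $\rho(G)<1$, and let $\Lambda\ge2$. The following hold:*

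*(i) There is $\epsilon^*>0$ such that, for every $\Lambda$-regular tuning with $\epsilon\le\epsilon^*$ and every admissible reference, the full-order model has a unique aligned equilibrium. This equilibrium is almost globally asymptotically stable.*

*(ii) The same holds for the phasor model, with $\epsilon^*$ depending only on upper bounds for $\Lambda$, $\|\beta\|_\infty$, and $\|(\mathrm{Id}-G)^{-1}\|_\infty$.*

*Proof.* Regarding part (i), $C$ and the constants in $O(\cdot)$ depend only on the circuit, the current limits, and $\Lambda$. We take $\epsilon$ small in terms of these constants. We drop the index $k$ in statements about one inverter. Note that $\rho(K)<1$ and $h\le\Lambda\epsilon$.

The errors $\tilde z=z-z_0-\mathcal Si$ and $\tilde\nu=\nu-\hat y$ satisfy, almost everywhere,

$$
\eta\dot{\tilde z}=\mathcal A\tilde z+\eta\Big(\mathcal R(\dot\delta)z-\mathcal S\frac{di}{dt}\Big),\qquad
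\tau\dot{\tilde\nu}=-\tilde\nu-\tau\dot{\hat y}+O(|\tilde z|). \tag{10}
$$

Since $\mathrm{sat}_1$ is 1-Lipschitz and fixes $\phi$,

$$
|c-\phi|\le h|m|,\qquad |\dot\phi|\le g|m|,\qquad |\dot c|\le|\dot\phi|+\frac h{\tau_s}|m^0-m|. \tag{11}
$$

For any constant $\delta_0$, the variable $\tilde\chi=\chi-(\delta-\delta_0)/(\kappa T)$ satisfies

$$
T\dot{\tilde\chi}=-\tilde\chi-(\delta-\delta_0)/(\kappa T). \tag{12}
$$

**Step 1: Every trajectory locks, possibly with some PLLs reversed.** For $\alpha\in\{0,1\}^n$, put $e=\theta+\pi\alpha-\delta$. Let $\mathcal L_\alpha$ be the bounded, relatively open subset of $\mathcal X$ on which

$$
|\tilde z|,\ |e_k|,\ |\nu_k|,\ |\chi_k|<C_0\epsilon,\qquad |m_k|<C_0\qquad\text{for all }k.
$$

We show that, for a suitable constant $C_0$, every trajectory eventually remains in one $\mathcal L_\alpha$.

We have $|\dot\delta_k|\le\Lambda$ and $|i_k|\le1$. A quadratic Lyapunov function for $\mathcal A$, applied to (7), shows that eventually $|z|\le C$. Hence eventually $|m^0|,|m|\le C$, and the three quantities in (11) are $O(\epsilon)$. Then $di/dt$ and $\dot{\hat y}$ are $O(1)$, so (10) gives $\tilde z,\tilde\nu=O(\epsilon)$ eventually.

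At $\delta=\pm\pi/2$ we have $\hat y=\mp\mathrm{Re}\,\hat v$. By (8), at such points eventually

$$
\pm(\nu+\chi)\le-1+\Omega+O(\epsilon)<0.
$$

Thus each angle can cross $\pm\pi/2$ only into the right half-circle. For some $\alpha$, we therefore have $|\delta_k-\pi\alpha_k|<\pi/2$ for all $k$ and all large times. By (12), eventually $\chi=O(\epsilon)$.

Define $\vartheta=\vartheta(\phi)\in\mathbb R^n$ by

$$
\vartheta_k=\arg\Big(w_k+\sum_lZ_{kl}(-1)^{\alpha_l}\phi_le^{\mathrm j\vartheta_l}\Big).
$$

The right side is entrywise Lipschitz in $\vartheta$ and in $\phi$, with matrix $K$. Since $\rho(K)<1$, there is a unique solution. It is smooth in $\phi$, and $|\dot\vartheta|\le(\mathrm{Id}-K)^{-1}K|\dot\phi|=O(\epsilon)$. The function $f=\delta-\pi\alpha-\vartheta$ is bounded and $C^1$, and

$$
|\theta-\vartheta|\le K(|f|+|c-\phi|)\le K|f|+O(\epsilon). \tag{13}
$$

Let $F_k=\limsup|f_k|$. By (A3), there are times tending to infinity along which $|f_k|\to F_k$ and $\dot f_k\to0$. At these times $u_k=O(\epsilon)$. The frequency limiter is then inactive, so $\hat y_k=u_k-\chi_k-\tilde\nu_k=O(\epsilon)$. Since $|e_k|\le\pi/2+\arccos(1/V_k^+)<\pi$, this forces $e_k=O(\epsilon)$ at these times.

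Now $f=(\theta-\vartheta)-e$, so (13) gives $F\le KF+O(\epsilon)$. By (A2), $F=O(\epsilon)$. Using (13) again, $e$ and $\nu=\hat y+\tilde\nu$ are eventually $O(\epsilon)$. This proves the claim.

On every $\mathcal L_\alpha$ we have $u=\nu+\chi$, the variables $z$ and $m^0$ are $O(1)$, and $\dot c=O(\epsilon)$.

**Step 2: Trajectories that remain in $\mathcal L_0$ converge.** Fix an aligned equilibrium $x^*$. It lies in $\mathcal L_0$ by Step 1. We prove that a trajectory lying in $\mathcal L_0$ on $[0,t]$ satisfies

$$
\int_0^t|x-x^*|^2\le M|x(0)-x^*|. \tag{14}
$$

Here $M$ denotes constants that may depend on all parameters, but not on $t$ or on the trajectory.

In this step $\|\cdot\|$ is the norm of $L^2(0,t)$, and $A\lesssim B$ means $A\le B+M|x(0)-x^*|^{1/2}$. Put

$$
N=\max_k\big(\|\hat v_k-v_k^*\|+\|c_k-c_k^*\|+\|e_k\|+\|u_k\|+\|m_k-m_k^*\|\big).
$$

Call a signal *negligible* if each of its components has norm $\lesssim C\epsilon N$. We show that every signal appearing in $N$ is negligible. We use (A1) repeatedly, together with the fact that $A^2\le AB+D$ implies $A\le B+\sqrt D$ for nonnegative numbers.

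*The current reference moves slowly.* The projection in (2) gives

$$
\langle gm-\dot\phi,\ c'-c\rangle\le0,\qquad \langle m^*,\ c'-c^*\rangle\le0\qquad\text{whenever }|c'|\le1. \tag{15}
$$

Taking $c'=\phi$ in the first inequality yields $|\dot\phi|^2\le g\langle m,\dot\phi\rangle$. Integrating and using the second inequality,

$$
\|\dot\phi\|^2\le g\|m-m^*\|\|\dot\phi\|+g\langle m^*,c^*-\phi(0)\rangle.
$$

So $\dot\phi$ is negligible. We also have

$$
m^0=\bar s-Ve^{-\mathrm je}c+\mathrm jbV^2+O(|\tilde z|). \tag{16}
$$

Hence (11) gives $\|\dot c_k\|\lesssim C\epsilon(N+\|\tilde z\|)$, while (10) gives $\|\tilde z\|\lesssim C\epsilon(N+\max_k\|\dot c_k\|)$. Thus $\dot c$ and $\tilde z$ are negligible. So is $\tilde\nu$, by (10), and so is $\chi$, by (12) with $\delta_0=\theta^*$. Therefore $u-\hat y$ is negligible.

*The phase errors are negligible.* Differentiation gives

$$
\dot{\hat y}=\mathrm{Im}(\dot{\hat v}e^{-\mathrm j\delta})-\kappa V(\cos e)\,u,\qquad
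|\dot{\hat v}|\le K(\kappa|u|+|\dot c|).
$$

Multiply the first relation by $\hat y$, integrate, and use $V\cos e\ge1-C\epsilon$. The result is

$$
\kappa_k\|\hat y_k\|\lesssim\sum_lK_{kl}\,\kappa_l\|\hat y_l\|+C\epsilon N.
$$

By (A2), $\hat y$ is negligible, and so are $e$, $u$, and $\dot{\hat v}$.

Let $m^1=\bar s-Vc+\mathrm jbV^2$. Both $\dot m^1$ and $m^0-m^1$ are negligible. Since $\tau_s\le\Lambda$, the filter in (2) makes $m-m^1$ negligible. Using $b(V+V^*)\le2\beta$, we obtain

$$
m-m^*=-V(c-c^*)-c^*(V-V^*)+d,\qquad \|d\|\lesssim2\beta\|V-V^*\|+C\epsilon N. \tag{17}
$$

*The gain of one inverter.* Take $c'=c^*$ in the first inequality of (15) and $c'=c$ in the second. Since $c=\phi+T_s\dot\phi$,

$$
\tfrac12\tfrac d{dt}|\phi-c^*|^2\le\langle\dot\phi,c-c^*\rangle\le g\langle m-m^*,c-c^*\rangle.
$$

Insert (17), use $V\ge1\ge|c^*|$, and integrate:

$$
\|c-c^*\|\lesssim\|V-V^*\|+\|d\|. \tag{18}
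$$

Because $m^*$ is normal to the disc at $c^*$, both are real multiples of one unit complex number $\zeta$. Write $c=a\zeta+c^\perp$, where $a$ is real and $\perp$ denotes the component orthogonal to $\zeta$. Taking $c'=a\zeta$ in (15) gives, in the same way,

$$
\tfrac12\tfrac d{dt}|\phi^\perp|^2\le g\langle m,c^\perp\rangle=g\big(-V|c^\perp|^2+\langle d,c^\perp\rangle\big).
$$

Hence $\|c^\perp\|\lesssim\|d\|$.

We now use the two identities

$$
\begin{aligned}
|ae^{\mathrm j\theta}-a^*e^{\mathrm j\theta^*}|^2&=(a-a^*)^2+aa^*|e^{\mathrm j\theta}-e^{\mathrm j\theta^*}|^2,\\
|\hat v-v^*|^2&=(V-V^*)^2+VV^*|e^{\mathrm j\theta}-e^{\mathrm j\theta^*}|^2.
\end{aligned}
$$

Since $aa^*\le1\le VV^*$, they combine with (18) to give

$$
\|ae^{\mathrm j\theta}-a^*e^{\mathrm j\theta^*}\|\lesssim\|\hat v-v^*\|+\|d\|.
$$

Also $|i-i^*|\le|e|+|c^\perp|+|ae^{\mathrm j\theta}-a^*e^{\mathrm j\theta^*}|$. We arrive at the main estimate:

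$$
\|i_k-i_k^*\|\lesssim(1+4\beta_k)\|\hat v_k-v_k^*\|+C\epsilon N. \tag{19}
$$

*Closing the loop.* Since $|\hat v-v^*|\le K|i-i^*|$, estimate (19) and (A2) for $G$ show that $\hat v-v^*$ is negligible. By (17) and (18), so are $c-c^*$ and $m-m^*$. Thus $N\lesssim C\epsilon N$, and so $N\lesssim0$. This controls all components of $x-x^*$, because

$$
\delta=\theta-e,\qquad \nu=\hat y+\tilde\nu,\qquad \phi=c-T_s\dot\phi,\qquad z-z^*=\tilde z+\mathcal S(i-i^*).
$$

Hence (14) holds.

The vector field is Lipschitz on bounded sets, so $\big|\frac d{dt}|x-x^*|^2\big|\le M|x-x^*|^2$ in $\mathcal L_0$. With (14), this gives $|x(t)-x^*|^2\le M|x(0)-x^*|$ as long as the trajectory stays in $\mathcal L_0$. Trajectories starting close to $x^*$ therefore stay close and never leave $\mathcal L_0$.

For any trajectory that remains in $\mathcal L_0$, both $|x-x^*|^2$ and its derivative are integrable, so $x\to x^*$. Applying this to another aligned equilibrium proves uniqueness.

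**Step 3: Trajectories with a reversed PLL form a null set.** Suppose $\alpha_{k_0}=1$. Let $\mathcal W_\alpha$ be the Borel set of initial states whose forward trajectories lie in $\mathcal L_\alpha$. Use the coordinates $(\delta,\chi,\phi,m,\tilde\nu,\tilde z)$. This change of coordinates preserves measure, since it translates $(\nu,z)$ by a function of $(\delta,\phi,m)$. By Fubini's theorem, it suffices to show that two points of $\mathcal W_\alpha$ that agree except possibly in $\delta_{k_0}$ are equal.

Let $x,x'$ be the two trajectories, and let $\Delta$ denote differences between them. In this step,

$$
\lambda=\sqrt\epsilon,\qquad \|f\|=\max_k\sup_{t\ge0}e^{-\lambda t}|f_k(t)|,\qquad N=\|\Delta\delta\|+\|\Delta u\|+\|\Delta m\|<\infty,
$$

and *negligible* means of norm at most $C\sqrt\epsilon N$.

From (1) and (2),

$$
\tfrac d{dt}|\Delta\chi|\le\epsilon|\Delta u|,\qquad |\Delta c|\le|\Delta\phi|+h|\Delta m|,\qquad \tfrac d{dt}|\Delta\phi|\le\epsilon|\Delta m|.
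$$

The differences $\Delta\chi$, $\Delta\phi$, and $\Delta c$ vanish at $t=0$, so they are negligible.

Write $\Delta i=p+e^{\mathrm j\delta}\Delta c$, where $p=c'\Delta(e^{\mathrm j\delta})$. Then $\|p\|,\|\dot p\|\le CN$. The variable $q=\Delta z-\mathcal Sp$ starts at zero and satisfies

$$
\eta\dot q=\mathcal Aq+\mathcal B(e^{\mathrm j\delta}\Delta c)+\eta\big(\Delta(\mathcal R(\dot\delta)z)-\mathcal S\dot p\big).
$$

By (A1), $\|q\|\le C\|\Delta c\|+C\epsilon(N+\|q\|)$. So $q$ and $\Delta\tilde z$ are negligible.

Next regard $\hat y$ as a function of $(\delta,c)$, and put $p_1=\hat y(\delta,c')-\hat y(\delta',c')$. Then $\|\dot p_1\|\le CN$ and $p_1(0)=\Delta\nu(0)$. Both $\Delta\hat y$ and $\Delta\,\mathrm{Im}(ve^{-\mathrm j\delta})$ differ negligibly from $p_1$. For the latter we also use $\tilde z=O(\epsilon)$. Since $\tau\le\epsilon$, the filter in (1) makes $\Delta\nu-p_1$ negligible. Hence $\Delta u-\Delta\hat y$ is negligible.

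On both trajectories $\hat y=(-1)^\alpha V\sin e$ with $e=O(\epsilon)$. Consequently

$$
\Delta\dot\delta_k=(-1)^{\alpha_k}\kappa_kV_k(\Delta\theta_k-\Delta\delta_k)+d_k, \tag{20}
$$

with $d$ continuous and negligible.

If $\Delta\delta_k\not\equiv0$, then $e^{-\lambda t}|\Delta\delta_k|$ attains its maximum at some time $t_k$. Assume $\Delta\delta_k(t_k)>0$, the other sign being symmetric. There are two cases:

- If $t_k>0$, then $\Delta\dot\delta_k=\lambda\Delta\delta_k$ at $t_k$.
- If $t_k=0$, then $k=k_0$, so $\alpha_k=1$, and $\Delta\dot\delta_k\le\lambda\Delta\delta_k$ at $t_k$.

In either case, (20) gives $\kappa_kV_k(\Delta\delta_k-\Delta\theta_k)\le\lambda\Delta\delta_k+|d_k|$ at $t_k$. Since $\kappa_kV_k\ge1$,

$$
\|\Delta\delta_k\|\le\|\Delta\theta_k\|+C\sqrt\epsilon N\le\sum_lK_{kl}\|\Delta\delta_l\|+C\sqrt\epsilon N.
$$

By (A2), $\Delta\delta$ is negligible. Then so are $\Delta i$, $\Delta u$, $\Delta z$, $\Delta m^0$, and $\Delta m$. Thus $N\le C\sqrt\epsilon N$, which forces $N=0$. So $\mathcal W_\alpha$ is null.

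By Steps 1 and 2, a trajectory that does not converge to $x^*$ lies in some $\mathcal W_\alpha$ with $\alpha\ne0$ at an integer time. The inverse flow maps are locally Lipschitz and preserve null sets. This proves part (i).

Regarding part (ii), we have $\tilde z=0$, and the estimates on the circuit are not needed. Every remaining constant is bounded in terms of $\Lambda$, $\|\beta\|_\infty$, $\|K\|_\infty$, $\|(\mathrm{Id}-K)^{-1}\|_\infty$, and $\|(\mathrm{Id}-G)^{-1}\|_\infty$. Since $0\le K\le G$, the last norm bounds the two before it. ∎

**Remark 6.**

1. The state remains in $\mathcal X$ during a fault. If the post-fault system meets the hypotheses, it recovers from faults of any depth and duration, unless the state at clearing lies in a null set.
2. We do not compute $\epsilon^*$, so the theorem does not certify a particular numerical tuning. For the full-order model, $\epsilon^*$ depends on the circuit.
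3. Both limiters are used in Step 1. We make no global claim for the model without them.

### B. Exactness of the condition

**Theorem 7 (Uniform R/X networks).** *Suppose there are no load buses, all lines have the same ratio $R/L$, and the graph stays connected when the grid bus is removed. Let $\mathrm{SCR}_0$ and $K_0$ be the values of $\mathrm{SCR}$ and $K$ at $C_f=0$, and assume $\mathrm{SCR}_0>1$. For all sufficiently small filter capacitances, the following hold:*

*(i) If $\rho(K_0)<1$, the conclusions of Theorem 5 hold.*

*(ii) If $\rho(K_0)>1$, there are an admissible reference and 2-regular tunings with arbitrarily small $\epsilon$ for which the full-order model has two exponentially stable equilibria.*

The connectivity assumption loses nothing, since components joined only at the grid bus do not interact.

*Proof.* Part (i) holds because $G\to K_0$ as $C_f\to0$.

Regarding part (ii), we first work with the steady-state data at $C_f=0$. Then $Z=e^{\mathrm j\varphi}K$, where $\varphi$ is the common impedance angle. Up to positive diagonal factors on each side, $K$ is the inverse of a grounded Laplacian. That inverse is symmetric, positive definite, and entrywise positive.

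*Two equilibria.* Let $\zeta=-e^{-\mathrm j\varphi}$. For $a\in[0,1]^n$, the current $i=\zeta a$ produces the real voltage $V(a)=w-Ka$. Put $P(a)=[a]V(a)$. If $p>0$ is a Perron vector of $K$, then

$$
P(\mathbf 1-tp)=\mathbf 1+t(\rho(K)-1)p+O(t^2).
$$

So there are $a^0\in(0,1)^n$ and $\sigma$ with $\mathbf 1<\sigma<P(a^0)$. Take $\bar s=\zeta\sigma$, which is admissible because $\sigma<w<V^+$.

One solution of (9) is $a=\mathbf 1$, where $V=\mathbf 1$ and $|m^*|=\sigma-\mathbf 1>0$. The map $a\mapsto\sigma/V(a)$ sends the box $[0,a^0]$ into its interior. A fixed point $a^1$ gives a second, unsaturated solution. With $d=a^0-a^1>0$,

$$
\big([V(a^1)]-[a^1]K\big)d=P(a^0)-\sigma+[d]Kd>0.
$$

Hence the Metzler matrix $[a^1]K-[V(a^1)]$ is Hurwitz.

*Linearization.* At either solution, write a variation of $c$ as $\zeta(\Delta a+\mathrm j\Delta a^\perp)$. Then

$$
\begin{aligned}
\Delta\hat y&=-([V]+K[a])\Delta\delta-K\Delta a^\perp,\\
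\Delta m^0/\zeta&=([a]K-[V])\Delta a-\mathrm j[V]\Delta a^\perp+\mathrm j[a]\Delta\hat y.
\end{aligned}\tag{21}
$$

The matrix $[V]+K[a]$ is diagonally similar to a positive definite matrix.

Choose $\kappa=\tau_s=T_s=1$, $\Omega=1/2$, $h=1/T=\varepsilon_1$, and $\tau=\eta=\varepsilon_2$. As $\varepsilon_2\to0$, the fast block $(z,\nu)$ is Hurwitz by Lemma 1. The reduced system is

$$
\dot\delta=\hat y+\chi,\qquad \dot m=m^0-m,\qquad \dot\chi=\varepsilon_1\hat y,\qquad \dot\phi=\mathrm{sat}_1(\phi+\varepsilon_1m)-\phi.
$$

Now let $\varepsilon_1\to0$. The fast variables are $\delta$, $m$, and, at the saturated solution, the radial part of $\phi$. Their matrix is block triangular, with diagonal blocks $-([V]+K[a])$ and $-\mathrm{Id}$.

On the slow time scale, $\Delta\hat y=-\Delta\chi$. By (21) and (A5), the slow matrix is also block triangular. Its diagonal blocks are:

- $-\mathrm{Id}$, $[a^1]K-[V(a^1)]$, and $-[V(a^1)]$ at the unsaturated solution;
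- $-\mathrm{Id}$ and $-[\sigma]$ at the saturated solution.

All these blocks are Hurwitz.

*Small capacitances.* The unsaturated solution is defined by $\hat y=0$ and $m^0=0$. The saturated one is defined by $\hat y=0$, $|c|=\mathbf 1$, and $\mathrm{Im}(m^0/c)=0$. By (21), both systems of equations have nonsingular Jacobians in $(\delta,c)$. The two solutions therefore persist for small $C_f>0$, and the reference remains admissible. The fast and slow matrices of the reduced system remain Hurwitz by continuity.

Fix such a $C_f$ and apply (A4) twice, choosing first $\varepsilon_1$ and then $\varepsilon_2$ small. Both equilibria are exponentially stable, and $\epsilon=\max\{2\varepsilon_1,\varepsilon_2\}$ is arbitrarily small. ∎

Exactness here concerns stability for all admissible references. A particular dispatch may tolerate a weaker grid. For mixed R/X ratios we prove only sufficiency.

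### C. Corollaries

We return to physical units.

**Corollary 8 (Short-circuit ratio two).** *The conclusions of Theorem 5 hold for every network with*

$$
\mathrm{SCR}>2+4\|\beta\|_\infty.
$$

*If all inverters measure $i_l$, the condition is $\mathrm{SCR}>2$. The statement is false if 2 is replaced by a smaller constant.*

*Proof.* The row sums of $K$ are $r_k/(|w_k|-r_k)\le1/(\mathrm{SCR}-1)$, so $\|G\|_\infty<1$. For one inverter on one line, $K_0=1/(\mathrm{SCR}_0-1)$. Theorem 7(ii) therefore applies whenever $1<\mathrm{SCR}_0<2$. Finally, $\mathrm{SCR}\to\mathrm{SCR}_0$ and $\beta\to0$ as $C_f\to0$. ∎

**Corollary 9 (From power-flow existence to convergence).** *Suppose all inverters measure $i_l$, all $w_k$ are nonzero, and*

$$
\max_k\sum_l\frac{|Z_{kl}|\,|s_l|}{|w_k|\,|w_l|}<\frac14. \tag{22}
$$

*Choose each current limit $I_k$ slightly above $2|s_k|/|w_k|$. Then Theorem 5 applies. The almost globally stable equilibrium is unsaturated and is the high-voltage solution of $v=w+Z(\bar s/\bar v)$, satisfying $|v-w|<|w|/2$.*

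*Proof.* By (22), $r<|w|/2$, so $\mathrm{SCR}>2$. Moreover $V_k^-I_k>|s_k|$. Hence $s$ is admissible and the saturation in (9) is inactive. ∎

Condition (22) is the existence test of [10], applied with the filter capacitors included in the network. The constant $3/8$ in [1] is $1/4$ times the three-phase factor $3/2$. The instability reported in [1, Example 3] is consistent with Corollary 9: that example fixes one tuning, measures $i_o$, and leaves the capacitors out of the existence test.

## V. Safe Penetration Levels

The safe penetration level in [1] is the largest number of inverters for which a radial feeder is locally stable, and it is computed numerically. Theorem 7 gives an analytic counterpart for almost global stability under all admissible references.

Consider a path of $n$ inverters with equal current limits $I$ and identical lines, and put $\mu=|R+\mathrm j\omega L|\,I/V_g$. At $C_f=0$ we have $Z_{kl}=(R+\mathrm j\omega L)\min(k,l)$, so $\mathrm{SCR}_0=2/(\mu n(n+1))$. Let

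$$
Q_n=\big(\min(k,l)\big)_{k,l}+\mathrm{diag}\big(k(2n+1-k)/2\big).
$$

When $\mathrm{SCR}_0>1$, the numbers $\rho(K_0)-1$ and $\mu\lambda_{\max}(Q_n)-1$ have the same sign. For small capacitors and separated time scales, the threshold is therefore $\mu\lambda_{\max}(Q_n)=1$. The test vector $\mathbf 1$ and the row sums give

$$
\frac{(n+1)(2n+1)}3\le\lambda_{\max}(Q_n)\le n(n+1).
$$

As $\mu\to0$, the threshold number of inverters lies asymptotically between $\mu^{-1/2}$ and $\sqrt{3/2}\,\mu^{-1/2}$.

## VI. Conclusion

For grid-following inverters with current and frequency limiters and suitably separated time scales, a static spectral-radius condition guarantees almost global stability of the full-order network dynamics. Apart from its boundary case, the condition is exact for uniform R/X networks with no loads, small capacitors, and short-circuit ratio above 1. Up to the capacitor correction, it yields 2 as the sharp short-circuit ratio over all topologies. Two questions remain open: practical values of $\epsilon^*$, and an exact condition for mixed R/X ratios.

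## Appendix: Standard Facts

**(A1) Stable filters.** Let $A$ be Hurwitz. The zero-state response of $\varepsilon\dot q=Aq+f$ is convolution with a kernel whose $L^1$ norm does not depend on $\varepsilon>0$. This norm equals 1 when $A=-1$. It bounds the gain in $L^2(0,t)$, in $\limsup|\cdot|$, and in $\sup_te^{-\lambda t}|\cdot|$ for $\lambda\ge0$.

**(A2) Matrix small gain.** Suppose $G\ge0$, $\rho(G)<1$, and $a\le Ga+t\mathbf 1$ with $t\ge0$. Then $a\le t\|(\mathrm{Id}-G)^{-1}\|_\infty\mathbf 1$, because $(\mathrm{Id}-G)^{-1}=\sum_{j\ge0}G^j\ge0$.

**(A3) Fluctuation lemma [12].** For a bounded $C^1$ function $f:[0,\infty)\to\mathbb R$, there are $t_j\to\infty$ with $f(t_j)\to\limsup f$ and $\dot f(t_j)\to0$. The same holds for $\liminf f$.

**(A4) Linear singular perturbations [14, Ch. 2].** Consider
$$\dot p=A_{11}p+A_{12}q,\qquad \varepsilon\dot q=A_{21}p+A_{22}q,$$
with matrices continuous in $\varepsilon$. If $A_{22}$ and $A_{11}-A_{12}A_{22}^{-1}A_{21}$ are Hurwitz at $\varepsilon=0$, the system is exponentially stable for all small $\varepsilon>0$.

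**(A5) Linearization of a saturated controller.** At an equilibrium of (2) with $I=1$ and $m^*\ne0$, we have $m^*=|m^*|c^*$. Write $\Delta\phi=c^*(\phi^\parallel+\mathrm j\psi)$ and $m^\perp=\mathrm{Im}(\Delta m/c^*)$. Differentiating $c=(\phi+hm)/|\phi+hm|$ gives

$$
\Delta c=\mathrm jc^*\frac{\psi+hm^\perp}{1+h|m^*|},\qquad T_s\dot\phi^\parallel=-\phi^\parallel,\qquad \dot\psi=g\,\frac{m^\perp-|m^*|\psi}{1+h|m^*|}.
$$
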